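# Minor Components from Linear Equations: A Short Proof of Oja's Convergence Theorem in Corrected Form

Claude

*Autonomous unpublished manuscript*

**Abstract—***Oja (1992) stated that the weight vectors in the differential equation of his anti-Hebbian network tend to the minor eigenvectors of the input covariance matrix. The printed statement is not quite true: its sign rule fails for coupled neurons, and solutions can escape in finite time if an eigenvalue exceeds 1. A short proof of the corrected theorem is given under the original assumptions (distinct positive eigenvalues, the wanted ones below 1, and strong enough coupling). A solution that exists for all positive time tends to the ordered minor eigenvectors, up to sign, exactly when the trailing minors of its initial value in the eigenvector basis are nonzero. Ratios of these minors give the signs. Existence is automatic if no eigenvalue exceeds 1. The proof consists of a rescaling, one step of Gaussian elimination, and one elementary estimate for linear equations. Short proofs of the two theorems on the Subspace Network in the same paper are included.*

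**Keywords—**Minor components, Anti-Hebbian learning, Linear neural networks, Domain of attraction, Subspace network.

## 1. INTRODUCTION

Minor Component Analysis looks for the directions in which data vary least. These directions describe the linear relations that the data nearly satisfy, which makes them useful in curve and surface fitting (Xu, Oja, & Suen, 1992).

Let $x$ be a zero-mean random vector in $\mathbb R^n$ whose covariance matrix $C=E\{xx^T\}$ is positive definite. Choose orthonormal eigenvectors with

$$Cc_i=\lambda_ic_i,\qquad \lambda_1\ge\dots\ge\lambda_n>0. \tag{1}$$

The task is to learn $c_n,c_{n-1},\dots,c_p$ for a given $p$. Oja (1992) proposed a hierarchical network for it. His Theorem 3, the global convergence result of that paper, is our main subject. The argument given there replaces quantities by their limits before they have reached them, and the statement needs two corrections.

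Related equations have since been studied rigorously. Wyatt and Elfadel (1995) solved the single-neuron principal component equation explicitly. Yan, Helmke, and Moore (1994) gave a global analysis of the symmetrical Subspace Network, and Tsuzuki and Ohki (2025) treated nonsymmetric matrices. The result closest to ours is that of Liu and Liu (2022). For the Stochastic Gradient Ascent (SGA) equation with orthonormal initial vectors, they find the limit, including signs, from determinants of the initial matrix. Zhang and Leung (1998) reported finite escape times for a Hebbian-type minor component rule, together with five conditions that exclude them and ensure convergence. Only the abstract of that note was available to us, and we claim no novelty for the escape phenomenon or for conditions preventing it.

Section 2 sets up the equations. Section 3 restates Oja's two theorems on the Subspace Network, which need no correction. Section 4 gives the corrected convergence theorem and shows that both corrections are unavoidable. Section 5 compares the proof with earlier arguments, and Section 6 concludes. Theorems 1 to 3 are numbered as in Oja (1992). All proofs are in the Appendix, and none relies on a result from the papers cited.

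## 2. THE DIFFERENTIAL EQUATIONS

### 2.1. The Subspace Network

For $m$ neurons, the weight matrix $Z\in\mathbb R^{n\times m}$ obeys

$$\dot Z=(I-ZZ^T)CZ. \tag{2}$$

The induced dynamics of $P=ZZ^T$ is

$$\dot P=PC+CP-2PCP. \tag{3}$$

### 2.2. The Minor Component Network

Oja's eqn (37), with the coupling term written as in his eqn (36), is

$$\dot z_j=-Cz_j+(z_j^TCz_j)z_j-\alpha\sum_{i>j}(z_i^TCz_j)z_i+z_j-(z_j^Tz_j)z_j,\qquad j=n,\dots,p. \tag{4}$$

With $A=I-C$, whose eigenvalues are $a_j=1-\lambda_j$, this becomes

$$\dot z_j=Az_j-(z_j^TAz_j)z_j-\alpha\sum_{i>j}(z_i^TCz_j)z_i. \tag{5}$$

The matrix $Z_j=(z_j\ \dots\ z_n)$ therefore satisfies

$$\dot Z_j=AZ_j-Z_jT_j. \tag{6}$$

Here $T_j(t)$ is lower triangular, with rows and columns indexed by $j,\dots,n$. Its diagonal entries are $z_k^TAz_k$, and its $(i,k)$ entry for $i>k$ is $\alpha z_i^TCz_k$.

## 3. FIXED POINTS OF THE SYMMETRICAL NETWORK

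**THEOREM 1.** *Let $C$ be positive definite and $m$ arbitrary. The fixed points of* (2) *are the matrices $Z=UH$, where the columns of $U$ are $r\le\min\{m,n\}$ orthonormal eigenvectors of $C$ and $H\in\mathbb R^{r\times m}$ has orthonormal rows. For each of them, $ZZ^T$ is the orthogonal projector on the range of $U$.*

**THEOREM 2.** *Let $C$ be positive definite, $m\ge n$, and $Z_0$ a fixed point of* (2). *Then $P_0=Z_0Z_0^T$ is asymptotically stable in the induced dynamics if and only if $P_0=I$.*

Our proof of Theorem 1 takes the symmetry observation of Oja's eqns (A-7) and (A-8) and makes it the first step. His preliminary factorization and rank argument then become unnecessary, as does the singular value decomposition used by Möller (2020).

## 4. CONVERGENCE TO THE MINOR COMPONENTS

### 4.1. The Convergence Theorem

Define the trailing minors of the initial value, and their ratios when these exist, by

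$$\Delta_j=\det\big(c_k^Tz_i(0)\big)_{k,i=j}^n,\qquad \Delta_{n+1}=1,\qquad \kappa_j=\Delta_j/\Delta_{j+1}. \tag{7}$$

**THEOREM 3.** *Suppose that*

1. *$\lambda_1>\dots>\lambda_n>0$ and $\lambda_p<1$;*
2. *$\alpha>\lambda_p/\lambda_n-1$.*

*Consider a solution of* (4) *that exists for all $t\ge0$. If $\Delta_p,\dots,\Delta_n$ are nonzero, then*

$$\lim_{t\to\infty}z_j(t)=\operatorname{sign}(\kappa_j)\,c_j,\qquad j=n,\dots,p. \tag{8}$$

*Conversely, if every $z_j$ tends to $c_j$ or $-c_j$, then $\Delta_p,\dots,\Delta_n$ are nonzero.*

Assumptions 1 and 2 are exactly Oja's, and the initial vectors need not be orthogonal or normalized. Each $\Delta_j$ is a nonzero polynomial in the initial value, so the condition on the minors holds almost everywhere.

The printed theorem takes existence for granted and has $c_j^Tz_j(0)$ in place of $\kappa_j$. Expanding $\Delta_j$ along its first row shows that these two numbers agree if $c_j^Tz_i(0)=0$ for all $i>j$. This covers both situations that Oja actually computes: $j=n$, and a neuron whose predecessors already sit at their eigenvectors. By the converse part, Theorem 3 omits no solution that tends to $(\pm c_p,\dots,\pm c_n)$.

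### 4.2. Existence for All Time

**THEOREM 4.** *Under assumptions 1 and 2, fix $j\ge p$ and suppose that the $z_i$ with $i>j$ exist for all $t\ge0$. Then so does $z_j$ in each of the following cases:*

*(a) $\lambda_1\le1$.*

*(b) $z_i(0)=\pm c_i$ for all $i>j$, and $\|z_j(0)\|\le1$.*

*(c) $\Delta_j,\dots,\Delta_n$ are nonzero and $\|z_j(0)\|$ is below a positive threshold, which depends on $C$, $\alpha$, the direction of $z_j(0)$, and the $z_i(0)$ with $i>j$.*

Apply this for $j=n,\dots,p$ in turn. If the inputs are scaled so that $\lambda_1\le1$, every solution exists for all $t\ge 0$. If $\lambda_1>1$, any initial value with nonzero minors leads to (8) once its vectors have been suitably shortened.

### 4.3. Why the Corrections Are Needed

Both examples satisfy assumptions 1 and 2, with $n=2$ and $c_1,c_2$ the coordinate vectors.

*A. The sign rule.* Take $p=1$, $C=\operatorname{diag}(1/2,1/4)$, $\alpha=2$, and

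$$z_1(0)=(3/5,\ 4/5)^T,\qquad z_2(0)=(4/5,\ 3/5)^T.$$

Both numbers $c_j^Tz_j(0)$ are positive, so the printed theorem predicts $z_1\to c_1$. However, $\Delta_2=3/5$ and $\Delta_1=-7/25$, so $z_1\to-c_1$. The same happens for all nearby initial values. If $z_1(0)$ is changed to equal $z_2(0)$, both numbers are still positive, but $\Delta_1=0$. Then $z_2\to c_2$ as before, and $z_1$ tends to neither $c_1$ nor $-c_1$.

*B. Escape in finite time.* Take $p=2$, $C=\operatorname{diag}(2,1/2)$, $\alpha>0$, and $z_2(0)=(2,1)^T$. Substitution in (5) verifies that

$$z_2(t)=\frac{(2e^{-t},\ e^{t/2})^T}{\sqrt{4e^{-2t}+e^t-4}}.$$

The radicand is $1$ at $t=0$ and $-1$ at $t=\ln2$. The solution therefore becomes unbounded before time $\ln 2$, although $c_2^Tz_2(0)>0$.

## 5. COMPARISON WITH EARLIER ARGUMENTS

Oja studies ratios of coordinates and then a cubic equation for the length, first for $z_n$ and again for the other neurons. He passes to a limiting equation in two places: $z_j$ is taken to lie exactly along $c_j$ when its length is studied, and its predecessors are taken to equal their limits. The second replacement deletes the term $-\alpha\sum_{i>j}(z_i^TCz_j)(c_j^Tz_i)$ from the equation for $c_j^Tz_j$. In Example A this term drives $c_j^Tz_j$, the denominator of all the ratios, through zero. Completing that route would require a perturbation argument, and a further argument to exclude the other fixed points of the limiting equation.

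Liu and Liu (2022) analyze the SGA on the orthogonal group, using a Lyapunov function, a Cholesky solution formula, and a rank analysis. They also classify the degenerate initial values, which we do not attempt. Their setting is not available for (4), which does not preserve orthonormality: at an orthonormal system, $z_i^Tz_j$ has derivative $-(2+\alpha)z_i^TCz_j$ for $i\ne j$.

The present proof reduces (4) exactly to linear equations. It divides by no coordinate and has no separate base case. It needs no classification of fixed points, prior bound on $z_j$, or rate of convergence. All the estimation is in Lemma A1.

The ingredients are classical. Removing the cubic term by a scalar factor underlies the explicit single-neuron solution (Wyatt & Elfadel, 1995). Spectral shifts such as $I-C$ are a familiar device (see Tsuzuki & Ohki, 2025). Elimination in the initial matrix is the idea of Wilkinson's (1965) convergence proof for the QR algorithm. What we add is the splitting (A-4), which makes elimination work while the preceding neurons are still moving and are not orthogonal.

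## 6. CONCLUSIONS

After rescaling, each weight vector of the minor component network is an explicit matrix exponential term plus a combination of the preceding weight vectors. For a solution with nonzero minors that exists for all time, each of Oja's assumptions has one role. The eigenvalue gaps make the first term converge, the bound on $\alpha$ makes the second vanish, and $\lambda_p<1$ brings the length to 1. These results concern the averaged differential equations. No claim is made about the discrete stochastic learning rule.

## APPENDIX: PROOFS OF THEOREMS

### Proof of Theorem 1

With $P=ZZ^T$, a fixed point satisfies $CZ=PCZ$. Hence $CP=PCP$ is symmetric, so $CP=PC$. Then $CZ=CPZ$, and cancelling $C$ gives $Z=PZ$ and $P=P^2$. Thus $P$ is the orthogonal projector on the range of $Z$, which has dimension $r\le\min\{m,n\}$. This range is invariant under $C$, so $P=UU^T$ with orthonormal eigenvectors as the columns of $U$. For $H=U^TZ$ we get $UH=PZ=Z$ and $HH^T=U^TPU=I$.

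Conversely, any such $Z=UH$ satisfies $(I-ZZ^T)CZ=(I-UU^T)CUH=0$. ∎

### Proof of Theorem 2

The linearization of (3) at $I$ is $E\mapsto-CE-EC$. Its eigenvalues $-\lambda_k-\lambda_l$ are negative, so $I$ is asymptotically stable.

If $P_0\ne I$, Theorem 1 gives a unit eigenvector $c$ of $C$, with eigenvalue $\lambda>0$, such that $c^TZ_0=0$. Since $\operatorname{rank}Z_0<n\le m$, there is also a unit vector $q$ with $Z_0q=0$. Then $Z=Z_0+s(t)cq^T$ solves (2) whenever $\dot s=\lambda s(1-s^2)$, and $ZZ^T=P_0+s^2cc^T$. Every $s(0)>0$, however small, gives $s\to1$. Hence $P_0$ is unstable. ∎

### Proof of Theorem 3

We use the following standard estimate twice.

**LEMMA A1.** *Let $\dot y=M(t)y+f(t)$ on $[0,\infty)$, with $M$ and $f$ continuous. If $M(t)$ tends to a negative definite matrix and $f(t)\to0$, then $y(t)\to0$.*

*Proof.* For some $\mu>0$ and all large $t$,

$$\frac{d}{dt}\|y\|^2\le-2\mu\|y\|^2+2\|y\|\,\|f\|\le-\mu\|y\|^2+\|f\|^2/\mu .$$

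Integrating from a large time $s$ gives $\limsup\|y\|^2\le\mu^{-2}\sup_{t\ge s}\|f(t)\|^2$. Let $s\to\infty$. ∎

Suppose that the minors are nonzero. We prove (8) by downward induction, so fix $j$ and assume (8) for all $i>j$. Write $Y=Z_{j+1}$, $T=T_{j+1}$, and $B=A-a_jI=\lambda_jI-C$. When $j=n$, the matrices $Y$, $T$ and the vector $h$ below are empty.

*Step 1: Rescaling.* Put

$$g(t)=\exp\int_0^t(z_j^TAz_j-a_j)\,ds>0,\qquad v=gz_j,\qquad \sigma=g^2 .$$

By (5),

$$\dot v=Bv-\alpha YY^TCv,\qquad v(0)=z_j(0), \tag{A-1}$$

$$\dot\sigma=-2a_j\sigma+2v^TAv,\qquad \sigma(0)=1. \tag{A-2}$$

*Step 2: The limit of $v$.* Since $\Delta_{j+1}\ne0$, we can choose $h_0$ so that $b=z_j(0)-Y(0)h_0$ is orthogonal to $c_{j+1},\dots,c_n$. Replacing $z_j(0)$ by $b$ is a column operation in $\Delta_j$, so $\Delta_j=(c_j^Tb)\Delta_{j+1}$. Thus $c_j^Tb=\kappa_j$, and

$$w(t):=e^{Bt}b=\sum_{k\le j}e^{(\lambda_j-\lambda_k)t}(c_k^Tb)\,c_k\ \longrightarrow\ \kappa_jc_j .$$

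Let $h$ solve the linear equation

$$\dot h=(T-a_jI-\alpha Y^TCY)h-\alpha Y^TCw,\qquad h(0)=h_0. \tag{A-3}$$

Since $\dot Y=AY-YT$ by (6), the terms containing $T$ cancel in

$$\frac{d}{dt}(w+Yh)=Bw+(AY-YT)h+Y\dot h=(B-\alpha YY^TC)(w+Yh).$$

So $w+Yh$ solves (A-1), and by uniqueness

$$v=w+Yh. \tag{A-4}$$

The columns of $Y$ tend to $\pm c_i$, $i>j$. Therefore $Y^TCw\to0$, $Y^TCY\to\operatorname{diag}(\lambda_i)$, and $T\to\operatorname{diag}(a_i)$. The coefficient matrix in (A-3) thus tends to

$$\operatorname{diag}\big(\lambda_j-(1+\alpha)\lambda_i\big)_{i>j}.$$

This is negative definite, because $(1+\alpha)\lambda_i\ge(1+\alpha)\lambda_n>\lambda_p\ge\lambda_j$. Lemma A1 gives $h\to0$, and hence $v\to\kappa_jc_j$.

*Step 3: The limit of $\sigma$.* By (A-2),

$$\frac{d}{dt}(\sigma-\kappa_j^2)=-2a_j(\sigma-\kappa_j^2)+2(v^TAv-a_j\kappa_j^2).$$

Here $a_j\ge1-\lambda_p>0$, and the last term tends to zero by Step 2. Lemma A1 gives $\sigma\to\kappa_j^2$. Consequently $z_j=v/\sqrt\sigma\to\kappa_jc_j/|\kappa_j|$, which is (8).

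*The converse.* By (6), the square matrix $D=(c_j\ \dots\ c_n)^TZ_j$ satisfies $\dot D=\operatorname{diag}(a_j,\dots,a_n)D-DT_j$. Hence

$$\frac{d}{dt}\det D=(a_j+\dots+a_n-\operatorname{tr}T_j)\det D.$$

If $\Delta_j=\det D(0)$ is zero, then $\det D$ is zero for all time. But if every $z_i$ tends to $\pm c_i$, then $\det D\to\pm1$. ∎

### Proof of Theorem 4

Now define $v$ and then $\sigma$ by the linear equations (A-1) and (A-2), whose solutions exist for all $t\ge0$. Differentiation shows that $v/\sqrt\sigma$ solves (5) as long as $\sigma>0$. It therefore suffices to show that $\sigma$ stays positive. From (A-2),

$$e^{2a_jt}\sigma(t)=1+2\int_0^te^{2a_js}\,v^TAv\,ds. \tag{A-5}$$

(a) The matrix $A$ is positive semidefinite, so the integral is nonnegative.

(b) The case $z_j(0)=0$ is trivial, and otherwise $v$ never vanishes. The matrix $Y$ is constant, and (A-1) and (A-2) give

$$\frac{d}{dt}\Big[e^{2a_jt}\big(\sigma-\|v\|^2\big)\Big]=2\alpha e^{2a_jt}\sum_{i>j}\lambda_i(c_i^Tv)^2\ge0 .$$

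The bracket is nonnegative at $t=0$, so $\sigma\ge\|v\|^2>0$.

(c) By Theorem 3, $z_i\to\pm c_i$ for $i>j$. Step 2 above concerns only the linear equation (A-1), so it still gives $v^TAv\to a_j\kappa_j^2>0$. The integral in (A-5) is therefore bounded below, uniformly in $t$. Multiplying $z_j(0)$ by $\varepsilon>0$ multiplies this integral by $\varepsilon^2$. Hence $\sigma$ stays positive for all sufficiently small $\varepsilon$. ∎
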